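# Stochastic Extremum Seeking Through a Common Unknown Actuator: A Time–Bandwidth Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to constant factors, how quickly extremum seeking (ES) can locate the minimizer of an $N$-input static map placed between an unknown actuator and an unknown sensor. Both are linear and exponentially stable with time constant $\tau$, and all inputs share one actuator transfer function. Inputs are bounded and initial transients are unknown. For diagonal quadratic maps, no persistent noise and small tolerances $\varepsilon\le1/\tau$, the optimal time is of order $T_P+\tau\log(1/\varepsilon)$, where $T_P$ is the first time at which the time–bandwidth product of the dynamics reaches $N$. One scheme with Gaussian perturbations attains this order for every such plant, without knowing its order, relative degree, phase or time constant. No scheme improves on it, even with an exact model of the dynamics. For the worst actuator, and sensor noise $\sigma$ below a fixed power of $\varepsilon/(N\tau)$, the optimal time is of order $N+\tau\log(1/\varepsilon)+\tau\sqrt N+N\tau/\log(1/\sigma)$. For smooth strongly convex maps a feedback version is optimal in the worst case to within a factor $\log(1/\varepsilon)$, and to within a constant if also $\log(1/\sigma)\le\sqrt N$. The constants depend only on one bound covering the overshoot of the dynamics and the curvature and offset of the map.

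**Index Terms**—Extremum seeking (ES), fundamental limits, stochastic perturbations, time scale separation.

## I. INTRODUCTION

Since the stability proof of [7], extremum seeking (ES) for dynamic plants has mostly relied on perturbations slow enough for the plant to look static. Manzie and Krstic [10] proposed stochastic perturbations, partly because many periodic perturbations are hard to keep orthogonal. A white perturbation is not slow, so they had to confront the actuator directly. They delayed the demodulating signal by its relative degree and analyzed a first order example.

This leaves two questions. Can a broadband perturbation be used when the actuator is unknown? How much time can it save when there are many inputs? We answer both for the architecture of [10, Fig. 2], allowing sensor dynamics as well:

$$
w_k=\sum_{j=0}^k g_ju_{k-j}+d_k,\qquad y_k=\sum_{j=0}^k h_jf(w_{k-j})+e_k. \tag{1}
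$$

Here $u_k,w_k\in\mathbb R^N$, and only the scalar $y_k$ is measured. The impulse responses $g,h$ are scalar, with transfer functions $G,H$. The unknown sequences $d,e$ contain the free responses and the sensor noise.

*Assumption 1.1:* For some $M\ge20$, $\tau\ge1$ and $\sigma\in[0,1]$, with $\rho=e^{-1/\tau}$, we have $G(1)=H(1)=1$ and, for all $k\ge0$,

$$
\sum_{j\ge k}|g_j|\le M\rho^k,\quad \sum_{j\ge k}|h_j|\le M\rho^k,\quad |d_k|\le M\rho^k,\quad |e_k|\le\sigma+M\rho^k.
$$

*Assumption 1.2:* The map $f$ is $1$-strongly convex with $M$-Lipschitz gradient. Its minimizer and minimum satisfy $|x^*|\le1$ and $|y_{\min}|\le M$.

Let $\mathcal C$ be this class of maps. Let $\mathcal Q\subset\mathcal C$ consist of the maps used in [10], namely $f(w)=(w-x^*)^TA(w-x^*)+y_{\min}$ with $A$ diagonal.

A *scheme* is any measurable, possibly randomized rule that chooses $u_k$, with $|u_k|\le3$, from $y_0,\dots,y_{k-1}$. It *succeeds in time $T$* on a set of plants if, after $T$ samples, it returns $\hat x$ with $\mathbb P(|\hat x-x^*|\le\varepsilon)\ge3/4$ for each plant in the set. Throughout, $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$, and

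$$
\ell=\log(1/\varepsilon),\qquad L=\log(N\tau/\varepsilon),\qquad \Lambda=\log(1/\sigma)\in[0,\infty].
$$

The positive constants $c,C,C_0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $M$.

Put $p=h*g$ and $P=HG$. Define the bandwidth above level $\nu$, and the associated time, by

$$
W(\nu)=\frac1{2\pi}\operatorname{meas}\{\omega\in[-\pi,\pi]:|P(e^{i\omega})|\ge\nu\},\qquad T_P=\min\{n\ge1:nW(\rho^n)\ge N\}. \tag{2}
$$

On $\mathcal Q$, with $\sigma=0$ and $\varepsilon\le1/\tau$, we show that the optimal time is of order $T_P+\tau\ell$, whether or not $G$ and $H$ are known (Theorem 3). Its worst case is $N+\tau\sqrt N+\tau\ell$ (Theorem 4). By comparison, a scheme that holds each input for one time constant needs more than $(N/2-1)\tau$ samples. Theorem 6 treats $\mathcal C$.

Earlier treatments of dynamics in ES fall roughly into three classes.

The first class separates time scales, through slow periodic perturbations [7], [17] or waiting periods [16]. It covers far more general plants than (1), but does not identify the best achievable time. Stochastic averaging is developed in [9]. The nonasymptotic bounds of [5], [11] contain an error term that is small when the plant settles quickly between updates.

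The second class gains speed from prior knowledge. This may be a model for compensator design [2], [6], or information such as the relative degree and the sign of the high frequency gain [10], [12].

The third class identifies a model of prescribed structure and optimizes it, as in [4]. Our scheme is closest to this class, but assumes no model order for the dynamics. To our knowledge, matching upper and lower bounds for (1) have not been given in any of the three.

Several of our tools are classical. Opposite perturbations come from stochastic approximation [15]. Gaussian excitation of a filter followed by a nonlinearity goes back to [3], and random coding is used against unknown filters in [1]. Counting degrees of freedom by a time–bandwidth trace follows Landau [8]. The limit on attenuation by a causal filter is that of Paley and Wiener [14]. Nested hard functions are standard in optimization complexity [13].

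## II. CONVERGENCE OF A SELF-CALIBRATING STOCHASTIC ES SCHEME

The scheme first measures the response to a pulse. It then uses that response to demodulate a random perturbation. If $i+j>D$, then $i$ or $j$ exceeds $D/2$, so

$$
q(D):=\sum_{j>D}|p_j|\le2M^2\rho^{D/2}. \tag{3}
$$

Set $p_j=0$ for $j<0$. For a block length $n$, let $\mathbf P=[p_{k-j}]$, with $0\le k<2n$ and $0\le j<n$. Singular values are written $s_1\ge s_2\ge\cdots$.

### A. The Perturbation Experiment

Fix $|x|\le1$, an amplitude $\delta\in(0,1]$, and an $n\times N$ matrix $V$ whose rows $v_k^T$ have norm at most one. Apply $x$ for $n$ steps, then $x+\delta v_k$ for $n$ steps, then $x$ for $n$ steps. Record the last $2n$ outputs as $y^+$. Repeat with $-V$ to obtain $y^-$. This takes $6n$ samples and gives

$$
z(x,V)=\frac{y^+-y^-}{2\delta}.
$$

Put $\eta=(\sigma+\rho^{n/2})/\delta$ if $f\in\mathcal Q$, and $\eta=(\sigma+\rho^{n/2})/\delta+\delta$ otherwise.

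*Lemma 1:* Whatever admissible inputs precede the experiment,

$$
\|z(x,V)-\mathbf PV\nabla f(x)\|_\infty\le C\eta.
$$

*Proof:* In either half of the experiment, count time from the start of the perturbation and extend $v$ by zero. Assumption 1.1 gives

$$
w_k=x\pm\delta(g*v)_k+O(\rho^{n/2}),\qquad -n/2\le k<2n.
$$

All arguments of $f$ lie in the ball of radius $4M$, where $f$ and $\nabla f$ are bounded by $C$. The coefficients $h_j$ with $j>n/2$ have total weight at most $M\rho^{n/2}$. Hence, for $0\le k<2n$,

$$
y_k^\pm=\sum_{j\ge0}h_jf\big(x\pm\delta(g*v)_{k-j}\big)+O(\sigma+\rho^{n/2}).
$$

Finally, $f(x+a)-f(x-a)=2a^T\nabla f(x)+O(|a|^2)$, with no remainder when $f$ is quadratic. ■

### B. The Demodulator

Let $b=N^{-1/2}(1,\dots,1)^T$. Let $V_0$ have first row $b^T$ and all other rows zero. Two experiments give

$$
\hat p=z(b,V_0)-z(0,V_0),
$$

from which we form the $2n\times n$ lower triangular Toeplitz matrix $\hat{\mathbf P}=[\hat p_{k-j}]$. Write $\kappa=b^T(\nabla f(b)-\nabla f(0))\in[1,M]$. By Lemma 1, $\hat p_k=\kappa p_k+O(\eta)$, so

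$$
\|\hat{\mathbf P}-\kappa\mathbf P\|\le Cn\eta. \tag{4}
$$

Next draw an $n\times N$ matrix $\Xi$ of independent standard Gaussians, and divide it by its largest row norm to obtain $V$. With $\dagger$ denoting the pseudoinverse, the gradient estimate is

$$
\hat\gamma(x)=(\hat{\mathbf P}V)^\dagger z(x,V). \tag{5}
$$

*Lemma 2:* Suppose $nW(\nu)\ge N$ and $n^6\eta/\nu\le c$. On an event of probability at least $1-2/n$, determined by $\Xi$, every estimate (5) satisfies

$$
|\hat\gamma(x)-\nabla f(x)/\kappa|\le Cn^6\eta/\nu.
$$

*Proof:* Let $Q$ be the $n\times n$ Toeplitz matrix whose symbol is the indicator of $\{|P|\ge\nu\}$. Then $0\preceq Q\preceq I$ and $\operatorname{tr}Q=nW(\nu)\ge N$. Thus $n\ge N$, and the $N$th largest eigenvalue of $Q$ is at least $1/n$.

Parseval's identity gives $\|p*a\|_2^2\ge\nu^2a^TQa$ for $a\in\mathbb R^n$. Discarding the outputs with index at least $2n$ changes this convolution operator by at most $q(n)$. By (3) and the smallness hypothesis,

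$$
s_N(\mathbf P)\ge\nu/\sqrt n-q(n)\ge\nu/(2\sqrt n).
$$

Let the columns of $S$ be the first $N$ right singular vectors of $\mathbf P$. Then $S^T\Xi$ is a square standard Gaussian matrix. The distance from each column to the span of the others is distributed as the modulus of a standard Gaussian. With probability at least $1-1/n$, all these distances are at least $n^{-2}$, which gives $s_N(S^T\Xi)\ge n^{-5/2}$. By Markov's inequality, $\|\Xi\|_F\le n^{3/2}$ with probability at least $1-1/n$.

On both events, $s_N(\mathbf PV)\ge\nu n^{-9/2}/2$. Since $\|V\|\le\sqrt n$, (4) then gives $s_N(\hat{\mathbf P}V)\ge\nu n^{-9/2}/4$. Lemma 1 and (4) also give

$$
|z(x,V)-\hat{\mathbf P}V\nabla f(x)/\kappa|\le Cn^{3/2}\eta.
$$

Applying the pseudoinverse proves the claim. ■

Randomness lets one perturbation serve for any actuator. With high probability, $V$ has a component in whichever $N$ directions the dynamics transmit best.

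### C. Diagonal Quadratic Maps

For $f\in\mathcal Q$, take $\delta=1$. Let $\hat x$ be the projection onto the unit ball of the vector with entries

$$
\frac{b_i\hat\gamma_i(0)}{\hat\gamma_i(0)-\hat\gamma_i(b)}, \tag{6}
$$

where an entry with zero denominator is set to zero. The scheme uses $24n$ samples, and $n$ is its only parameter.

*Theorem 1:* Under Assumption 1.1, let $f\in\mathcal Q$ and $nW(\nu)\ge N$ for some $\nu>0$. Then, with probability at least $1-2/n$,

$$
|\hat x-x^*|\le Cn^7\,\frac{\sigma+\rho^{n/2}}{\nu}. \tag{7}
$$

*Proof:* The error never exceeds $2$, so we may assume $n^7\eta/\nu\le c$. With $\nabla f/\kappa$ in place of $\hat\gamma$, expression (6) equals $x_i^*$, and its denominator has modulus at least $1/(M\sqrt N)$. By Lemma 2, the actual denominator is at least half as large. Each entry therefore has error at most $C\sqrt N\,n^6\eta/\nu$. Summing squares and using $N\le n$ gives (7). ■

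*Remark 1:* Lemma 1 allows the scheme to be run successively with $n=8,16,32,\dots$, at a constant factor in time. This *doubling scheme* uses none of $G,H,\tau,M,\varepsilon$.

## III. A MATCHING LOWER BOUND FOR EVERY ACTUATOR

The lower bound combines two facts. The filtered input stays close to a subspace whose dimension is a time–bandwidth product. Feedback cannot reveal the component of $x^*$ orthogonal to that subspace.

*Lemma 3:* Let $t\ge1$ and $D\ge0$ be integers. The operator $R=[p_{k-j}]$, with $0\le k<t$ and $-\infty<j<t$, has at most $(t+D)W(\nu)$ singular values exceeding $\nu+2q(D)$.

*Proof:* Truncate $p$ after lag $D$, obtaining $R'$ and $P'$. These differ from $R$ and $P$ by at most $q(D)$, in operator norm and on the unit circle respectively.

Put $n=t+D$. Consider convolution with the truncated response on sequences satisfying $a_{j+n}=e^{in\varphi}a_j$, each represented by its entries $-D\le j<t$. This is a normal matrix with eigenvalues $P'(e^{i(\varphi+2\pi l/n)})$, $0\le l<n$. Its rows $0,\dots,t-1$ form $R'$, apart from zero columns.

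Averaged over $\varphi$, the number of these frequencies at which $|P|\ge\nu$ is $nW(\nu)$. For some $\varphi$, therefore, at most $nW(\nu)$ eigenvalues have modulus above $\nu+q(D)$. Deleting rows does not increase singular values, and restoring the tail adds at most $q(D)$. ■

*Lemma 4:* Let $\theta\sim\mathcal N(0,I/(16m))$ in $\mathbb R^m$. A randomized rule chooses vectors $\phi_k$ from past observations and observes $\theta^T\phi_k+s\zeta_k$, $0\le k<T$. Here $s>0$ and the $\zeta_k$ are independent standard Gaussians. Suppose the matrix $\Phi$ with rows $\phi_k^T$ always has at most $m/2$ singular values above $s$. Let $\Pi$ project onto the eigenspaces of $\Phi^T\Phi$ with eigenvalues at most $s^2$. Then every estimate $a$ satisfies

$$
\mathbb P\big(|\Pi(\theta-a)|\le\varepsilon_*\big)\le1/16,\qquad \varepsilon_*:=1/160.
$$

*Proof:* Condition on the random seed and the observations, which fixes $\Phi$, $\Pi$ and $a$. By Bayes' formula, $\theta$ is Gaussian with inverse covariance $16mI+s^{-2}\Phi^T\Phi$. Thus $\Pi\theta$ has covariance at least $I/(17m)$ on a space of dimension $r\ge m/2$. A ball of radius $\varepsilon_*$ in that space has volume at most $(2\pi e\varepsilon_*^2/r)^{r/2}$. Its probability is therefore at most $(34e\varepsilon_*^2)^{r/2}\le1/16$. ■

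We take $\varepsilon_0\le\varepsilon_*$.

*Theorem 2:* Fix $G,H$ satisfying Assumption 1.1. Suppose a scheme, which may know $G,H$, succeeds in time $T$ for all $f\in\mathcal Q$ and all admissible $d,e$. Then

$$
T\ge\tau\ell. \tag{8}
$$

Moreover, with $\nu=(\sigma+\rho^T)/(72T)$,

$$
(T+D)W(\nu)>N/2\qquad\text{whenever }q(D)\le\nu. \tag{9}
$$

*Proof:* Choose a vector $a$ with $|a|=\rho^T$. Consider the two plants with $f(w)=|w\mp a|^2$, $e=0$, and $d_k=\pm a$ for $k<T$, with $d_k=0$ afterwards. Their first $T$ outputs agree for every input. The $\varepsilon$-balls about their minimizers must therefore intersect. Thus $\rho^T\le\varepsilon$, which is (8).

For (9), take $d=0$ and

$$
f(w)=|w|^2-2\theta^Tw,\qquad \theta\sim\mathcal N(0,I/(16N)).
$$

Let $e_k=s\zeta_k$ for $k<T$ and zero afterwards, where $s=(\sigma+\rho^T)/(4\sqrt T)$. By Markov's inequality, the events $|\theta|>1$ and $\|e\|_2>\sigma+\rho^T$ each have probability at most $1/16$. The scheme thus locates $\theta$ to within $\varepsilon$ with probability at least $21/32$.

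After subtracting a known term, the scheme observes $\theta^T\phi_k+s\zeta_k$ with $\Phi=-2RU$. Here $U$ has rows $u_j^T$, zero for $j<0$, so $\|U\|\le3\sqrt T$. If (9) failed, Lemma 3 would show that at most $N/2$ singular values of $\Phi$ exceed $18\sqrt T\,\nu=s$. This contradicts Lemma 4. ■

*Theorem 3:* Fix $G,H$ satisfying Assumption 1.1, and consider the class $\mathcal Q$.

1. Suppose some scheme that knows $G,H$ succeeds in time $T$ at noise level $\sigma$. Then, for every $n\ge C(T+\tau\log\tau)$, scheme (6) succeeds in time $24n$ at every noise level $\sigma'\le c\varepsilon\sigma/n^8$.
2. If $\sigma=0$ and $\varepsilon\le1/\tau$, the least time in which a scheme that knows $G,H$ can succeed satisfies

$$
T_{\rm opt}(G,H)\asymp T_P+\tau\ell. \tag{10}
$$

In the second case the doubling scheme succeeds in time $CT_{\rm opt}(G,H)$.

*Proof:* We use the elementary inequalities

$$
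\tau\log T\le T+\tau\log\tau,\qquad n^8\rho^{n/8}\le C\tau^8. \tag{11}
$$

By (3), the choice $D=\lceil2T+2\tau\log(144M^2T)\rceil$ is allowed in (9). Since $T\ge\tau$, it follows that $nW(\nu)\ge N$ for $n\ge C(T+\tau\log\tau)$. Theorem 1 then bounds the error by

$$
Cn^8\left(\frac{\sigma'}{\sigma+\rho^T}+\rho^{n/2-T}\right).
$$

By (8) and (11), this is at most $\varepsilon$ for suitable constants. This proves part 1.

In part 2 we have $\tau\log\tau\le\tau\ell\le T$. For $n=\lceil CT\rceil$, both $nW(\nu)\ge N$ and $\rho^n\le\nu$ hold, so $T_P\le CT$. With (8), this is the lower bound. For the upper bound, apply Theorem 1 with $\nu=\rho^{T_P}$ and any $n\ge C(T_P+\tau\ell)$, and use (11). ■

*Remark 2:* If the input takes at most $N/2$ distinct values, then $\Phi$ has rank at most $N/2$, and the proof of Theorem 2 rules out success. A scheme that holds each value for at least $\tau$ steps therefore needs $T>(N/2-1)\tau$, for every actuator.

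## IV. THE WORST ACTUATOR AND THE SQUARE ROOT LAW

By time $T$ the transients have fallen to about $e^{-T/\tau}$. Causality forces a bandwidth of order at least $\min\{1,T/\tau^2\}$ above that level. Until the sampling rate intervenes, the worst case time–bandwidth product thus grows like $(T/\tau)^2$. The next lemma makes this precise.

*Lemma 5:* Let $B_0=82\log(2M^2)$.

1. Under Assumption 1.1, $W(e^{-B})\ge c\min\{1,B/\tau\}$ for all $B\ge B_0$.
2. For each integer $B\ge1$ there is an admissible actuator $G_B$, supported on lags below $\tau$, for which $W(e^{-B})\le3B/\tau$ when $H=1$.

*Proof:* The function $F(\zeta)=\sum_jp_j\zeta^j$ is bounded by $M^2$ on the unit disc. Also $F(1)=1$ and $\sum_jj|p_j|\le2M^2\tau$. Hence $|F(1-a)|\ge1/2$ for $a=1/(4M^2\tau)$.

Let $\mu$ be harmonic measure at $1-a$, and let $E$ be the part of the circle where $|F|<e^{-B}$. Subharmonicity of $\log|F|$ gives

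$$
\mu(E)\le\log(2M^2)/B.
$$

We may suppose $W(e^{-B})\le1/2$. Put $W'=\max\{W(e^{-B}),a\}$. Within the arc $|\omega|\le2\pi W'$, the set $E$ has normalized measure at least $W'$. The Poisson kernel is at least $a/(a^2+\omega^2)$, so $\mu(E)\ge a/(41W')$. Therefore $W'\ge2aB/B_0>a$. This forces $W'=W(e^{-B})$ and proves part 1.

For part 2, let $J=\lceil\tau/B\rceil$ and

$$
G_B(z)=\Big(J^{-1}\sum_{j=0}^{J-1}z^{-j}\Big)^B.
$$

Its coefficients are nonnegative, sum to one, and vanish beyond lag $B(J-1)<\tau$. It therefore satisfies Assumption 1.1. Since $|G_B(e^{i\omega})|\le(\pi/(J|\omega|))^B$, we have $W(e^{-B})\le e/J\le3B/\tau$. ■

*Theorem 4:* Suppose $\varepsilon\le1/\tau$ and $\Lambda\ge C_0L$, with $\sigma=0$ allowed. The least time in which one scheme succeeds on all plants satisfying Assumption 1.1 with $f\in\mathcal Q$ is

$$
T_{\mathcal Q}\asymp N+\tau\ell+\tau\sqrt N+\frac{N\tau}{\Lambda}. \tag{12}
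$$

The lower bound holds even if the scheme is told $G$ and $H$.

*Proof:* For the upper bound choose

$$
B=\max\{B_0,\min\{\sqrt N,\Lambda/4\}\},\qquad n=\big\lceil C(N+N\tau/B+\tau B+\tau L)\big\rceil. \tag{13}
$$

Lemma 5 gives $nW(e^{-B})\ge N$. We have $\log n\le2L+C$, and $B\le\Lambda/4$ when $C_0$ is large. Choosing first the constant in (13) and then $C_0$ large, and using (11), we obtain

$$
n^7e^B(\sigma+\rho^{n/2})^{1/2}\le c\varepsilon. \tag{14}
$$

Theorem 1 now gives success in time $24n$. Since $L\le\sqrt N+2\ell$, this has the order stated in (12).

Conversely, suppose a scheme succeeds in time $T$. Then $T\ge\tau\ell$ by (8). Taking $G=H=1$ and $D=0$ in (9) gives $T>N/2$.

Next take $G=G_B$, $H=1$ and $D=\lfloor\tau\rfloor$, where now

$$
B=\Big\lceil\log\frac{72T}{\sigma+\rho^T}\Big\rceil\le\min\{\Lambda,T/\tau\}+\log(72T)+1.
$$

By (9) and Lemma 5, $N\tau<12TB$. By (8) and (11), $B\le CT/\tau$, so $T\ge c\tau\sqrt N$. If $T\le N\tau$, then also $B\le C\Lambda$, so $T\ge cN\tau/\Lambda$. If $T>N\tau$, this last bound is immediate. ■

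These lower bounds use a sensor transient, which the plant of [10] does not have. The next theorem removes it. It also shows that the square root law needs only an unknown input history.

*Theorem 5:* Let $N\ge2$ and $\varepsilon\le1/\tau$. Restrict Assumption 1.1 to $H=1$ and $e=0$, and let $f\in\mathcal Q$. Then (10) still holds for every $G$. The worst case time is still of order $N+\tau\ell+\tau\sqrt N$, even if $d$ must be the response of $G$ to inputs of norm at most one applied before time zero.

*Proof:* Only the lower bounds need proof. The argument for (8) already has $e=0$.

Let $a$ be the first coordinate vector. Set $d_k=\Delta\xi_ka$ for $k<T$ and zero afterwards, with $\xi_k$ independent and uniform on $[-1,1]$. Use $f(w)=|w|^2-2\theta^Tw$, where $\theta_1=0$ and the other $N-1$ coordinates have the law in Lemma 4.

Given $\theta$, the random seed and the past, $y_k$ is a constant plus $X=(\beta+\Delta\xi_k)^2$, where $\beta=a^T(g*u)_k$. The density of $X$ is nonincreasing to the right of its least value $X_0$. Shifting $X$ by $t$ therefore changes its law in total variation by

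$$
\mathbb P(X\le X_0+|t|)\le\sqrt{|t|}/\Delta.
$$

Consequently, adding noise $s\zeta_k$ with $s=(\Delta/(16T))^2$ to every output changes the joint law of $\theta$ and the whole run by at most $1/16$.

In the modified run, regard the $\xi_k$ as part of the random seed. This is the model of Lemma 4 with $m=N-1$, and success has probability at least $45/64-1/16$. As in Theorem 2, it follows that $T>(N-1)/2$ and

$$
(T+D)W(\nu)>(N-1)/2\quad\text{whenever }q(D)\le\nu:=s/(18\sqrt T). \tag{15}
$$

For a fixed $G$, take $\Delta=\rho^T$. Then $\log(1/\nu)\le CT/\tau$, so (3) and (15) give $T_P\le CT$. This proves (10).

Now require $d$ to come from past inputs. The actuator $(1-\rho^T)+\rho^Tz^{-T}$, with inputs $\pm a$ at times $-T,\dots,-1$, produces the pair of transients used for (8). Hence $T\ge\tau\ell\ge\tau$.

Next take $\Delta=\rho^{2T}$, $B=\lceil\log(1/\nu)\rceil\le CT/\tau$, and the admissible actuator

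$$
G=(1-\Delta)G_B+\Delta z^{-2T}.
$$

The past inputs $u_{k-2T}=\xi_ka$, $0\le k<T$, with all others zero, produce exactly $d_k=\Delta\xi_ka$. During the first $T$ steps, the scheme's own inputs pass only through $(1-\Delta)G_B$. Thus (15) holds with the bandwidth of $G_B$ and $D=\lfloor\tau\rfloor$. Lemma 5 gives $T\ge c\tau\sqrt N$. ■

## V. FEEDBACK SCHEME FOR STRONGLY CONVEX MAPS

For $f\in\mathcal C$, set $\delta=(\sigma+\rho^{n/2})^{1/2}$, assumed to be at most one. Calibrate once, draw $V$ once, and iterate

$$
x_0=0,\qquad x_{i+1}=\operatorname{Proj}\big(x_i-\hat\gamma(x_i)/M\big), \tag{16}
$$

where the projection is onto the unit ball. Each update takes $6n$ samples. This is an integrator loop as in [10], with (5) in place of the delayed demodulator. It uses $M,\tau,\sigma$, but not $G$ or $H$.

*Theorem 6:* Let Assumptions 1.1 and 1.2 hold.

1. If $nW(\nu)\ge N$, then with probability at least $1-2/n$, for all $i$,

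$$
|x_i-x^*|\le(1-M^{-2})^i+Cn^6\delta/\nu. \tag{17}
$$

2. Let $T_{\mathcal C}$ be the least time in which one scheme succeeds on all such plants. Under the hypotheses of Theorem 4, $T_{\mathcal Q}\le T_{\mathcal C}\le C\ell\,T_{\mathcal Q}$.
3. If $C_0L\le\Lambda\le\sqrt N$, then

$$
T_{\mathcal C}\asymp\ell\left(N+\frac{N\tau}{\Lambda}\right). \tag{18}
$$

Scheme (16) attains the upper bounds in parts 2 and 3.

*Proof of the upper bounds:* For (17) we may assume $n^6\delta/\nu\le c$. A gradient step of size $1/(\kappa M)\in[M^{-2},M^{-1}]$ contracts the distance to $x^*$ by the factor $1-M^{-2}$. Projection does not increase that distance. Since $\eta\le2\delta$, Lemma 2 and a geometric sum give (17).

With the choice (13), inequality (14) shows that $O(\ell)$ updates suffice. This proves part 2, since $\mathcal Q\subset\mathcal C$. If $C_0L\le\Lambda\le\sqrt N$, then $n\le C(N+N\tau/\Lambda)$, which gives the upper bound in (18).

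*Proof of the lower bound in (18):* We hide an independent vector at each of order $\ell$ spatial scales.

*Step 1: the maps.* Fix a smooth radial function $\chi:\mathbb R^N\to[0,1]$ that equals one for $|w|\le1/2$ and zero for $|w|\ge1$, with profile independent of $N$. The Hessian of $\chi(w)\theta^Tw$ has norm at most $K|\theta|$ for an absolute constant $K\ge2$. Put

$$
\alpha=\frac1{2K},\qquad \lambda=\frac{\alpha\varepsilon_*}{2},\qquad r_i=\lambda^i,\qquad m=\Big\lfloor\frac{\ell}{\log(1/\lambda)}\Big\rfloor.
$$

We fix $\varepsilon_0=\lambda^2$, so that $m\ge2$. Note that $r_m\ge\varepsilon$.

Draw independent vectors $\theta_i$ from $\mathcal N(0,I/(16N))$ conditioned on $|\theta_i|\le1$. Each conditioning multiplies probabilities by at most $16/15$. Define $c_0=0$, $c_{i+1}=c_i+\alpha r_i\theta_i$, and

$$
f_j(w)=|w|^2-2\alpha\sum_{i<j}r_i\,\chi\!\left(\frac{w-c_i}{r_i}\right)\theta_i^T(w-c_i).
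$$

Let $\mathcal B_i$ be the closed ball of radius $r_i$ about $c_i$. Then $\mathcal B_{i+1}$ lies within distance $r_i/2$ of $c_i$. The Hessians of the added terms are thus supported on disjoint annuli, and $I\preceq\nabla^2f_m\preceq3I$. Also $\nabla f_m(c_m)=0$, $|c_m|\le1$ and $|f_m(c_m)|\le1$. Hence $f_m\in\mathcal C$, with minimizer $c_m$. Outside $\mathcal B_i$ we have $f_m=f_i$.

*Step 2: the dynamics.* Take $H=1$, $d=0$ and $G=G_B$, with $B=\lceil2\Lambda\rceil$. Set

$$
t=\Big\lfloor\frac N4\max\Big\{1,\frac{\tau}{3B}\Big\}\Big\rfloor.
$$

For large $C_0$, the hypothesis on $\Lambda$ gives $3B\le N/4$ and $t\ge c(N+N\tau/\Lambda)$. Lemma 5 then gives

$$
(t+\tau)W(e^{-B})\le N/2. \tag{19}
$$

Suppose a scheme succeeds in time $T$. We may assume $T\le\ell t$, since otherwise the bound holds. Use noise $e_k=s\zeta_k$ for $k<T$, with $s=\sigma/(4\sqrt T)$. This noise is admissible with probability at least $15/16$, so the scheme locates $c_m$ with probability at least $45/64$.

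*Step 3: crossing one scale.* Let $k_i$ be the first time at which $w_k\in\mathcal B_i$, capped at $T$. For $0\le i\le m-2$ we claim

$$
\mathbb P\big(k_{i+1}<\min\{T,k_i+t\}\big)\le1/15. \tag{20}
$$

The runs under $f_m$ and $f_{i+1}$ agree until $w$ enters $\mathcal B_{i+1}$, so we may use $f_{i+1}$. Condition on $\theta_0,\dots,\theta_{i-1}$. Apart from known terms, the observations are $\theta_i^T\phi_k+s\zeta_k$, where

$$
\phi_k=-2\alpha r_i\,\chi\!\left(\frac{w_k-c_i}{r_i}\right)(w_k-c_i).
$$

These vectors vanish before $k_i$. Replace them by zero from time $k_i+t$ onward.

We have $w-c_i=g*(u-c_i)$, with $u_j=0$ for $j<0$. Only $t+\lfloor\tau\rfloor$ inputs affect the remaining rows of $\Phi$. By Lemma 3 and (19), at most $N/2$ singular values of $\Phi$ exceed $2e^{-B}\sqrt{t+\tau}$. This threshold is at most $s$, because $e^{-B}\le\sigma^2$, $t\le N\tau$, $T\le\ell t$ and $\Lambda\ge C_0L$. Lemma 4 therefore applies.

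On the event in (20), put $k=k_{i+1}$. The cutoff in $\phi_k$ equals one, and

$$
|w_k-c_i-\alpha r_i\theta_i|\le\lambda r_i,\qquad |\Pi\phi_k|\le s.
$$

Since $r_i\ge\varepsilon$ and $\Lambda\ge C_0L$, it follows that

$$
|\Pi\theta_i|\le\frac\lambda\alpha+\frac{s}{2\alpha^2r_i^2}\le\varepsilon_*.
$$

Lemma 4, with the conditioning factor $16/15$, proves (20).

*Step 4: adding the scales.* If $k_{m-1}=T$, the run agrees with the run under $f_{m-1}$, which is independent of $\theta_{m-1}$. Success then requires guessing $\theta_{m-1}$ to within $\lambda/\alpha$. By Lemma 4 with $\Phi=0$, this joint event has probability at most $1/15$.

By Markov's inequality, the probability that at least half of the $m-1$ events in (20) occur is at most $2/15$. Since $45/64>3/15$, there is a run with $k_{m-1}<T$ in which at least half of the gaps $k_{i+1}-k_i$ are at least $t$. Hence $T\ge(m-1)t/2\ge c\ell t$. ■

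## VI. EXAMPLES

Take $H=1$, $\sigma=0$, $f\in\mathcal Q$ and $\varepsilon\le1/\tau$.

The first order actuator of [10], normalized to $G(z)=(1-\rho)/(z-\rho)$, satisfies $|G|\ge1/(4\tau)$ on the unit circle. Thus $N\le T_P\le N+\tau\log(4\tau)+1$. The optimal time is of order $N+\tau\ell$, so the costs of dimension and settling add.

Now multiply this actuator by $2z^{-1}-1$. The steady state gain and the relative degree are unchanged, but the first nonzero impulse response coefficient changes sign. At a frozen operating point, demodulation delayed by the relative degree then returns the wrong gradient sign on average. Since $|2z^{-1}-1|\ge1$ on the unit circle, the doubling scheme still succeeds in time $O(N+\tau\ell)$, without modification.

## VII. FURTHER WORK

For $\mathcal C$ with $\Lambda>\sqrt N$, Theorem 6 leaves a factor of at most $\log(1/\varepsilon)$ unresolved. The powers of $n$ in Theorems 1 and 3 have not been optimized, and reducing them matters for use at moderate noise levels. The calibration relies on a transfer function common to all inputs, so channels with different unknown actuators are not covered. A drifting extremum is also left open.
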